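# Optimal stopping and hedging under model uncertainty: when randomized stopping times can be avoided

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny and Krätschmer proposed the value of an optimal stopping problem under a divergence risk measure as a price for an American option. We ask whether the seller can hedge at this price when the uncertain models are the martingale measures of a traded process $S$. We work in a Brownian filtration, with continuous payoffs and under integrability conditions on the payoff and on one equivalent martingale measure. The answer is positive, regardless of the divergence $\Phi$, if the market is never complete on a time interval and incomplete afterwards. This covers markets with fewer assets than Brownian motions, and it extends to expected utility on the real line. If $S$ is a local martingale under the reference measure and $\Phi$ is differentiable at $1$, the condition is also necessary, unless the risk measure is entropic. For such $S$, nonnegative payoffs and Average Value at Risk at level $\alpha$, the seller needs at most $2-\alpha$ times the proposed price, and this constant is sharp.

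## 1. Introduction

In an incomplete market an American option can be valued under many models. One way to weigh them is to penalize each model $\mathrm Q$ by its divergence from a reference measure $\mathrm P$. This leads to the divergence risk measures, or optimized certainty equivalents [8], which assign to a liability $X$ the number
$$
R^\Phi(X)=\sup_{\mathrm Q\ll \mathrm P}\Big(\mathbb E_{\mathrm Q}[X]-\mathbb E\Big[\Phi\Big(\frac{d\mathrm Q}{d\mathrm P}\Big)\Big]\Big).
$$
Their dynamic versions are in general not time consistent [16], so results such as [3] do not apply. Belomestny and Krätschmer [6] nevertheless showed that, for a filtration which is atomless and countably generated at positive times,
$$
\sup_\tau R^\Phi(Y_\tau)=\inf_{x\in\mathbb R}\sup_\tau \mathbb E[\Phi^*(x+Y_\tau)-x]. \tag{1.1}
$$
They interpret this value as a price of the option with payoff $(Y_t)$. Randomized stopping times enter their proof and are removed at the end.

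The motivation in [6] is the presence of many martingale measures, but (1.1) contains no traded asset. Suppose that a process $S$ is traded, and let $\mathcal M$ be the set of densities of its martingale measures. The pricing rule then becomes
$$
\underline\pi(Y)=\sup_\tau\sup_{Z\in\mathcal M}\mathbb E[ZY_\tau-\Phi(Z)].
$$
This is the capital needed by a seller who is told the holder's stopping rule before she chooses her hedge. An actual seller must hedge first, and she needs some amount $\pi(Y)\ge\underline\pi(Y)$. *When are the two amounts equal?* In other words, when may the scalar $x$ in (1.1) be replaced by a dynamic hedge?

The closest earlier result is due to Kühn [14], who treats expected utility and a holder choosing among finitely many payoffs. He obtains equality for complete markets and for exponential utility, and shows that for other utility functions the seller's premium can be larger. This suggests that equality is exceptional.

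We show that in Brownian markets equality is common, and that what matters is the order in which complete and incomplete periods occur. Consider the condition

> **(C)** once the market has been complete on a time interval, it stays complete until maturity.

Under the integrability assumptions of Section 2 we prove the following for continuous payoffs.

1. Condition (C) implies $\pi=\underline\pi$ for every $\Phi$, and the analogous identity for utility functions on $\mathbb R$ (Theorem 3.1 and Corollary 3.2).
2. Let $\mathrm P$ be a martingale measure and $\Phi$ be differentiable at $1$. Then $\pi=\underline\pi$ for all payoffs if and only if (C) holds or $R^\Phi$ is entropic up to an additive constant (Theorem 3.3).
3. If $\mathrm P$ is a martingale measure, then for Average Value at Risk and $Y\ge0$ we have the sharp bound $\pi\le(2-\alpha)\underline\pi$ (Theorem 3.4).

Section 2 contains the set-up and Section 3 the main results. They are compared with the literature in Section 4, and an explicit example is worked out in Section 5. Section 6 introduces the problem with randomized stopping times. The proofs are given in Section 7.

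## 2. The set-up

Let $0<T<\infty$, and let $(\mathcal F_t)_{t\in[0,T]}$ be the augmented filtration of an $m$-dimensional Brownian motion $W$ on $(\Omega,\mathcal F_T,\mathrm P)$. We write $\mathcal T$ for the stopping times bounded by $T$. For an integrable random variable $U$, we write $U_t$ for the continuous version of $\mathbb E[U|\mathcal F_t]$.

Discounted prices are given by a continuous $\mathbb R^d$-valued semimartingale
$$
S=S_0+S^{\rm fv}+\int\sigma\,dW,
$$
where $S^{\rm fv}$ has finite variation and $\sigma$ is a predictable $d\times m$ matrix. Let $\mathcal G$ be the linear space of bounded gains processes $G=\int H\,dS$. Put
$$
\mathcal D_s=\{U\in L^1_+ : \mathbb E[U(G_T-G_s)]=0\text{ for all }G\in\mathcal G\},\qquad \mathcal M=\{Z\in\mathcal D_0:\mathbb E[Z]=1\}.
$$
Thus $\mathcal M$ consists of the densities of the measures $\mathrm Q\ll\mathrm P$ under which $S$ is a local martingale.

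As in [6], $\Phi:[0,\infty[\to[0,\infty]$ is lower semicontinuous and convex with
$$
1\in \operatorname{int}(\operatorname{dom}\Phi),\qquad \inf\Phi=0,\qquad \lim_{z\to\infty}\Phi(z)/z=\infty. \tag{2.1}
$$
Its conjugate $\Phi^*(y)=\sup_{z\ge0}(zy-\Phi(z))$ is finite, convex and nondecreasing, with $\Phi^*(0)=0$. We assume that
$$
\text{some strictly positive } Z^\circ\in\mathcal M\text{ satisfies }\mathbb E[\Phi(cZ^\circ)]<\infty\text{ for all $c$ near }1. \tag{2.2}
$$
If $S$ is a $\mathrm P$-local martingale, (2.2) holds with $Z^\circ=1$. **Conditions (2.1) and (2.2) are in force throughout.**

Let $H^{\Phi^*}$ be the space of all $X$ with $\mathbb E[\Phi^*(c|X|)]<\infty$ for every $c>0$. For such $X$ (see [8], or Lemma A.1 below),
$$
R^\Phi(X)=\sup_{Z\ge0,\ \mathbb E[Z]=1}\mathbb E[ZX-\Phi(Z)]=\inf_{x\in\mathbb R}\mathbb E[\Phi^*(x+X)-x].
$$
In the notation of [6], $R^\Phi(X)=\rho_0^\Phi(-X)$. We shall often use Young's inequality $zy\le\Phi(z)+\Phi^*(y)$ and its consequence
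$$
zy-\Phi(z)\le \tfrac12\Phi^*(2|y|)-\tfrac12\Phi(z). \tag{2.3}
$$

A *payoff process* is a continuous adapted process $Y$ with $Y^*:=\sup_t|Y_t|\in H^{\Phi^*}$. The seller follows a strategy $G\in\mathcal G$ until the holder exercises, and may then revise it. Let $\mathcal G(G,\tau)$ be the set of $G'\in\mathcal G$ which agree with $G$ on $[0,\tau]$. Define
$$
\pi(Y)=\inf_{G\in\mathcal G}\ \sup_{\tau\in\mathcal T}\ \inf_{G'\in\mathcal G(G,\tau)}R^\Phi(Y_\tau-G'_T),
$$
$$
\underline\pi(Y)=\sup_{\tau\in\mathcal T}\ \inf_{G\in\mathcal G}R^\Phi(Y_\tau-G_T)=\sup_{\tau\in\mathcal T}\ \sup_{Z\in\mathcal M}\mathbb E[ZY_\tau-\Phi(Z)].
$$
The last equality is the usual European duality (Lemma A.1). We have $-\infty<\underline\pi(Y)\le\pi(Y)<\infty$.

The time up to $t$ during which the market is incomplete is
$$
K_t=\int_0^t\mathbf 1_{\{\operatorname{rank}\sigma_u<m\}}\,du .
$$
The precise form of our condition is
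$$
\mathrm P(K_s=K_t<K_T)=0\qquad\text{for all }0\le s<t\le T. \tag{C}
$$

**Example 2.1.** For $\alpha\in\,]0,1[$, let $\Phi_\alpha=0$ on $[0,1/\alpha]$ and $\Phi_\alpha=\infty$ elsewhere. This gives Average Value at Risk, and $\Phi_\alpha^*(y)=y^+/\alpha$. For $\gamma>0$, the function $\Phi_{[\gamma]}(z)=(z\ln z-z+1)/\gamma$ gives the entropic risk measure. For these $\Phi_{[\gamma]}$, and for $\Phi(z)=z^p/p$ with $p>1$, condition (2.2) holds whenever the market price of risk is bounded.

**Example 2.2.** If $d<m$, as in the usual stochastic volatility models, then $K_t=t$ and (C) holds. It also holds if such a market is completed by instruments which are listed at some date and traded until $T$. It fails if the completing instruments expire before $T$.

## 3. Main results

### 3.1. Primal representation

**Theorem 3.1.** *Let $Y$ be a payoff process. Then*
$$
\pi(Y)=\inf_{x\in\mathbb R}\ \inf_{G\in\mathcal G}\ \sup_{\tau\in\mathcal T}\ \inf_{G'\in\mathcal G(G,\tau)}\mathbb E[\Phi^*(x+Y_\tau-G'_T)-x]. \tag{3.1}
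$$
*If (C) holds, or if $\Phi=\Phi_{[\gamma]}$ for some $\gamma>0$, then*
$$
\pi(Y)=\underline\pi(Y) \tag{3.2}
$$
*and*
$$
\inf_{G\in\mathcal G}\ \sup_{\tau\in\mathcal T}\ \inf_{G'\in\mathcal G(G,\tau)}\mathbb E[\Phi^*(Y_\tau-G'_T)]=\sup_{\tau\in\mathcal T}\ \inf_{G\in\mathcal G}\mathbb E[\Phi^*(Y_\tau-G_T)]. \tag{3.3}
$$

If $S$ is a $\mathrm P$-local martingale, Jensen's inequality shows that it is optimal to stop trading at $\tau$. Then (3.1) becomes
$$
\pi(Y)=\inf_{x\in\mathbb R}\ \inf_{G\in\mathcal G}\ \sup_{\tau\in\mathcal T}\mathbb E[\Phi^*(x+Y_\tau-G_\tau)-x]. \tag{3.4}
$$
For $S\equiv0$, condition (C) holds, and we recover (1.1) for continuous payoffs in a Brownian filtration.

Next let $u:\mathbb R\to\mathbb R$ be concave, nondecreasing and not affine. Multiply it by a positive constant so that $1$ lies strictly between its limiting slopes. Then $\Phi(z)=\sup_y(u(y)-zy)-u(0)$ satisfies (2.1), and $\Phi^*(y)=u(0)-u(-y)$. Applying (3.3) to $Y-w$ gives the following.

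**Corollary 3.2.** *Let this $\Phi$ satisfy (2.2), and let (C) hold. Then for every payoff process $Y$ and every initial wealth $w$,*
$$
\sup_{G\in\mathcal G}\ \inf_{\tau\in\mathcal T}\ \sup_{G'\in\mathcal G(G,\tau)}\mathbb E[u(w+G'_T-Y_\tau)]=\inf_{\tau\in\mathcal T}\ \sup_{G\in\mathcal G}\mathbb E[u(w+G_T-Y_\tau)].
$$

The seller's indifference price is therefore determined by the European claims $Y_\tau$ alone.

### 3.2. The existence and size of a gap

Suppose that $\Phi$ is differentiable at $1$. Subtracting its tangent at $1$ shifts $\pi$ and $\underline\pi$ by the same constant, so we may assume $\Phi(1)=0$.

**Theorem 3.3.** *Let $S$ be a $\mathrm P$-local martingale, and let $\Phi$ be differentiable at $1$ with $\Phi(1)=0$. The following are equivalent.*

1. *$\pi(Y)=\underline\pi(Y)$ for every payoff process $Y$.*
2. *$\pi(Y)=\underline\pi(Y)$ for every bounded nonnegative payoff process $Y$.*
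3. *Condition (C) holds, or $\Phi=\Phi_{[\gamma]}$ for some $\gamma>0$.*

In particular, all non-entropic divergences in this class single out the same markets.

**Theorem 3.4.** *Let $S$ be a $\mathrm P$-local martingale, and let $\Phi=\Phi_\alpha$ with $\alpha\in\,]0,1[$. Then every nonnegative payoff process satisfies*
$$
\underline\pi(Y)\le\pi(Y)\le(2-\alpha)\,\underline\pi(Y).
$$
*The constant cannot be improved, even for $d=m=1$.*

### 3.3. Additive dual representation

Let $\mathcal H^1_0$ be the set of martingales which start at $0$ and have an integrable supremum norm. Rogers [17] proved that
$$
\sup_{\tau\in\mathcal T}\mathbb E[\xi_\tau]=\inf_{M\in\mathcal H_0^1}\mathbb E\Big[\sup_t(\xi_t-M_t)\Big]
$$
for a class of processes $\xi$ which contains the bounded continuous adapted ones. Combining this with (3.4) and (3.2), we obtain the following.

**Corollary 3.5.** *If $S$ is a $\mathrm P$-local martingale, (C) holds and $Y$ is a bounded payoff process, then*
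$$
\sup_{\tau\in\mathcal T}\sup_{Z\in\mathcal M}\mathbb E[ZY_\tau-\Phi(Z)]=\inf_{x\in\mathbb R}\inf_{G\in\mathcal G}\inf_{M\in\mathcal H^1_0}\mathbb E\Big[\sup_{t\le T}\big(\Phi^*(x+Y_t-G_t)-x-M_t\big)\Big].
$$

## 4. Discussion

In [6] and [7], an atomless filtration lets the holder imitate a coin toss, and this removes the randomization. Every Brownian filtration is atomless at positive times, so Theorem 3.3 shows that this is not enough once the seller can trade. She can bet on a coin made from traded noise, and she can adjust her hedge to a coin tossed in advance. The holder needs a coin which is unhedgeable and is tossed at the moment of the decision. Condition (C) supplies one, except when the market is complete for the rest of the time, and then none is needed.

The entropic case of Theorem 3.1, and the fact that other preferences can produce a gap in some market, go back to Kühn [14] in his setting. Kumar, Miller, Nasralah and Sturm [15] study the seller's price in stochastic volatility models for time consistent risk measures. To our knowledge, the identity under (C) without time consistency, the characterization of the markets, and the bound $2-\alpha$ are new. The minimax theorems in [5] concern a different question, the interchange of $\sup_\tau$ and $\inf_{\mathrm Q}$.

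Both [14] and [15] require the revised hedge to depend on $\tau$ only through its realized value. The nearly optimal hedges in Section 7.1 have this property, so this convention leads to the same $\pi(Y)$.

Randomized exercise is known to appear in the dual of the seller's problem under transaction costs [9] and with statically traded options [1, 4, 12]. Proposition 6.1 is a result of this type. Its proof uses the enlarged space of [1] and the minimax argument of [6]. The coin in Lemma 7.2 is a continuous-time form of the splitting of Aumann and Maschler [2]. The factorization in Section 7.5 is a discrete version of one used by Kardaras [13].

We do not treat filtrations with jumps. The necessity of (C) is proved only when $\mathrm P$ is a martingale measure, and the sharp ratio only for Average Value at Risk.

## 5. An example

Let $d=m=1$, $S_t=W_{t\wedge T/2}$ and $\Phi=\Phi_\alpha$. The market is complete until $T/2$ and incomplete afterwards. Take $F\in\sigma(W_{3T/4}-W_{T/2})$ with $\mathrm P(F)=\varepsilon\in\,]0,\alpha[$. Let $Y$ interpolate linearly between
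$$
Y_0=0,\qquad Y_{T/4}=1,\qquad Y_{T/2}=Y_{3T/4}=0,\qquad Y_T=\frac{\alpha}{\varepsilon}\mathbf 1_F .
$$

Every $Z\in\mathcal M$ has $Z_{T/2}=1$. If moreover $Z\le1/\alpha$, then $\mathbb E[ZY_\tau|\mathcal F_{T/2}]\le1$ both on $\{\tau\le T/2\}$ and on its complement. Since $\tau=T/4$ gives the value $1$, we have $\underline\pi(Y)=1$.

Now fix $x$ and $G$ in (3.4), and put $w=G_{T/4}-x$, so that $\mathbb E[w]=-x$. Let $\kappa=1-(1-\alpha)\varepsilon/\alpha\in\,]0,1[$. Given $\mathcal F_{T/4}$, the conditional expectation of $(x+Y_\tau-G_\tau)^+/\alpha+w$ is at least
$$
f_0=\frac{\kappa(1-w)}{\alpha}+w\quad\text{for }\tau=T/4,\qquad f_1=1+\Big(1-\frac\varepsilon\alpha\Big)w\quad\text{for }\tau=T.
$$
The second bound uses that $F$ is independent of $\mathcal F_{T/2}$ and that $G_T=G_{T/2}$. At time $T/4$ the holder can choose the larger of the two, and
$$
\max(f_0,f_1)\ge\alpha f_0+(1-\alpha)f_1=\kappa+1-\alpha .
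$$
Hence $\pi(Y)\ge2-\alpha-(1-\alpha)\varepsilon/\alpha$, which tends to $2-\alpha$ as $\varepsilon\to0$.

## 6. The hedging problem with randomized stopping times

Fix dates $0=t_0<t_1<\dots<t_n=T$. Let $\mathcal A$ be the set of all $a=(a_1,\dots,a_n)$ such that $a_k\ge0$ is $\mathcal F_{t_k}$-measurable and $\sum_ka_k=1$. These are the randomized stopping times on the grid.

A *hedging plan* is a family $(G^1,\dots,G^n)\in\mathcal G^n$ with $G^k=G^n$ on $[0,t_k]$ for each $k$. Here $G^k$ is the strategy followed if the holder exercises at $t_k$.

A *randomized model* consists of such dates, some $a\in\mathcal A$, and random variables $\zeta_1,\dots,\zeta_n\ge0$ with $\mathbb E\sum_ka_k\Phi(\zeta_k)<\infty$ and
$$
\mathbb E\sum_{k}a_k\zeta_kG^k_T=0\qquad\text{for every hedging plan.} \tag{6.1}
$$
Its *mass* is $\mathbb E\sum_ka_k\zeta_k$, and its *value* is
$$
J=\mathbb E\sum_ka_k\big(\zeta_kY_{t_k}-\Phi(\zeta_k)\big).
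$$
It is *regular* if each $a_k$ is bounded away from $0$, each $\zeta_k$ is strictly positive, and $\mathbb E[\Phi(c\zeta_k)]<\infty$ for all $c$ near $1$.

For $I=\mathbb R$ or $I=\{0\}$, let $v_I(Y)$ be the right-hand side of (3.1) with $x$ restricted to $I$.

**Proposition 6.1.** *For every payoff process $Y$,*
$$
\pi(Y)=v_{\mathbb R}(Y)=\sup\{J:\text{ randomized models of mass }1\},
$$
*and $v_{\{0\}}(Y)\le\sup\{J:\text{ all randomized models}\}$. Both suprema may be restricted to regular models.*

The next proposition is the main step in the proof of Theorem 3.1.

**Proposition 6.2.** *Let (C) hold, or let $\Phi=\Phi_{[\gamma]}$. For every regular randomized model and every $\varepsilon>0$, there are $\tau\in\mathcal T$ and $Z\in\mathcal D_0$ such that $\mathbb E[Z]$ equals the mass of the model and*
$$
\mathbb E[ZY_\tau-\Phi(Z)]\ge J-\varepsilon .
$$

## 7. Proofs

We begin with some preparations. Fix a predictable $\mathbb R^m$-valued process $\nu$ with $\sigma\nu=0$ and $|\nu|=\mathbf 1_{\{\operatorname{rank}\sigma<m\}}$. To obtain one, project onto $\ker\sigma$ the first coordinate vector whose projection is nonzero, and normalize. The martingale $\int\nu\cdot dW$ has bracket $K$ and is orthogonal to $S$.

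If $G\in\mathcal G$, $\vartheta\in\mathcal T$ and $\xi$ is bounded and $\mathcal F_\vartheta$-measurable, then $\xi\,(G-G_{\cdot\wedge\vartheta})\in\mathcal G$. Hence
$$
\mathbb E[U(G_T-G_\vartheta)|\mathcal F_\vartheta]=0\qquad\text{for }U\in\mathcal D_s,\ \vartheta\ge s. \tag{7.1}
$$
Let $\mathcal D_s^\circ$ be the set of strictly positive $U\in\mathcal D_s$ with $\mathbb E[\Phi(cU)]<\infty$ for all $c$ near $1$.

**Lemma 7.1.**

(i) *If $U,V\in\mathcal D_s$ are strictly positive, then $U/U_s=V/V_s$ a.s. on $\{K_T=K_s\}$.*

(ii) *If $S$ is a $\mathrm P$-local martingale, $Z\in\mathcal M$ and $s<u$, then $Z_u=Z_s$ a.s. on $\{K_u=K_s\}$.*

*Proof.* Let $U\in\mathcal D_s$ and write $dU_t=\varphi_t\cdot dW_t$. By (7.1), $U_t(S_t-S_s)$ is a local martingale on $[s,T]$. So $U_t\,dS^{\rm fv}_t+\sigma_t\varphi_t\,dt=0$ there. Where $\sigma_t$ has rank $m$, this determines $\varphi_t/U_t$ in case (i), and gives $\varphi_t=0$ in case (ii). Both claims follow, because a continuous local martingale is constant on an interval on which its bracket is constant. $\square$

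### 7.1. Proof of Proposition 6.1

*Step 1: regularization.* Given a randomized model and $\theta\in\,]0,1[$, define
$$
a_k'=(1-\theta)a_k+\theta/n,\qquad a_k'\zeta_k'=(1-\theta)a_k\zeta_k+\theta Z^\circ/n .
$$
Then (6.1) is preserved, and so is the property of having mass $1$. By convexity of $\Phi$, the new value $J'$ satisfies $\liminf_{\theta\to0}J'\ge J$.

To check regularity, put $w=(1-\theta)a_k/a_k'$. Then $w\le1-\theta/n$ and $w\le na_k/\theta$. Moreover,
$$
c\zeta_k'=cw\,\zeta_k+(1-cw)\,c'Z^\circ,\qquad c'=1+\frac{c-1}{1-cw}.
$$
Choose $c_-<1<c_+$ with $\mathbb E[\Phi(c_\pm Z^\circ)]<\infty$. For $c$ close to $1$ we have $cw<1$ and $c'\in[c_-,c_+]$, uniformly in $\omega$. Hence
$$
\Phi(c\zeta_k')\le (cn/\theta)\,a_k\Phi(\zeta_k)+\Phi(c_-Z^\circ)+\Phi(c_+Z^\circ)\in L^1 .
$$
So both suprema may be restricted to regular models.

In a regular model we have $\zeta_k\in\mathcal D^\circ_{t_k}$. To see this, apply (6.1) to the plan whose only nonzero entry is $G^k=a_k^{-1}(G-G_{\cdot\wedge t_k})$.

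*Step 2: $J\le\pi(Y)$ for regular models of mass $1$.* Fix $G\in\mathcal G$ and put
$$
\phi_k=\big(\zeta_k,\ \zeta_k(Y_{t_k}-G_{t_k})-\Phi(\zeta_k)\big),\qquad r_k=\sum_{j\ge k}a_j .
$$
The variable $r_k$ is $\mathcal F_{t_{k-1}}$-measurable. The plan $G^k=G_{\cdot\wedge t_k}$ shows that $\mathbb E\sum_ka_k\phi_k=(1,J)$.

We use Lyapunov's theorem in the following form [10]. On an atomless probability space, for integrable $\mathbb R^2$-valued $\psi$ and measurable $0\le q\le1$, there is an event $A$ with $\mathbb E[\mathbf 1_A\psi]=\mathbb E[q\psi]$.

Set $\kappa_n=n$. Given $\kappa_{k+1}$, apply the theorem on $\mathcal F_{t_k}$ with $q=a_k/r_k$ and $\psi=\mathbb E[r_k(\phi_k-\phi_{\kappa_{k+1}})|\mathcal F_{t_k}]$. Put $\kappa_k=k$ on $A$ and $\kappa_k=\kappa_{k+1}$ elsewhere. By induction,
$$
\mathbb E[r_k\phi_{\kappa_k}]=\mathbb E\sum_{j\ge k}a_j\phi_j .
$$
Thus $\tau=t_{\kappa_1}\in\mathcal T$ and $Z=\zeta_{\kappa_1}$ satisfy $\mathbb E[Z]=1$ and $\mathbb E[Z(Y_\tau-G_\tau)-\Phi(Z)]=J$.

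For $G'\in\mathcal G(G,\tau)$, applying (7.1) to each $\zeta_k$ gives $\mathbb E[Z(G'_T-G_\tau)]=0$. So $R^\Phi(Y_\tau-G_T')\ge J$, and the claim follows.

*Step 3: the upper bound for $v_I$.* Take $t_k=kT/n$ and $\bar Y_k=\max_{t\in[t_{k-1},t_k]}Y_t$. Given a hedging plan and $\tau\in\mathcal T$, let $\kappa=\min\{k\ge1:\tau\le t_k\}$. Then $G^\kappa\in\mathcal G(G^n,\tau)$ and $Y_\tau\le\bar Y_\kappa$. Hence
$$
v_I(Y)\le\inf_{x\in I,\ (G^k)}\ \sup_{a\in\mathcal A}\ \mathbb E\sum_ka_k\big(\Phi^*(x+\bar Y_k-G^k_T)-x\big).
$$
The set $\mathcal A$ is convex and weak* compact. The objective is affine and weak* continuous in $a$, and convex in $(x,(G^k))$. By Fan's minimax theorem [11, Theorem 2], the infimum and supremum may be interchanged, and the resulting supremum is attained at some $a$.

Apply Lemma A.1 on $\Omega\times\{1,\dots,n\}$ with the measure $a_k(\omega)\mathrm P(d\omega)$, the variable $(\omega,k)\mapsto\bar Y_k(\omega)$, and the space of terminal gains of hedging plans. The relevant infimum is finite because $v_I(Y)\ge\underline\pi(Y)$. We obtain a randomized model, of mass $1$ if $I=\mathbb R$, with
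$$
\mathbb E\sum_ka_k\big(\zeta_k\bar Y_k-\Phi(\zeta_k)\big)\ge v_I(Y).
$$
By (2.3),
$$
\mathbb E\sum_ka_k\Phi(\zeta_k)\le C:=\mathbb E[\Phi^*(2Y^*)]-2\underline\pi(Y).
$$
Let $\omega_n=\sup_{|s-t|\le T/n}|Y_s-Y_t|\le2Y^*$. For every $c>0$, Young's inequality gives
$$
v_I(Y)-J\le\mathbb E\sum_ka_k\zeta_k\,\omega_n\le\frac{C+\mathbb E[\Phi^*(c\omega_n)]}{c}.
$$
Let $n\to\infty$, using dominated convergence, and then let $c\to\infty$. This bounds $v_I(Y)$ by the corresponding supremum. Since $\pi(Y)\le v_{\mathbb R}(Y)$, Steps 1 and 2 complete the proof. $\square$

### 7.2. Proof of Proposition 6.2

Write $\Lambda_s(\tau,U)=\mathbb E[UY_\tau-\Phi(U)|\mathcal F_s]$. The following lemma removes one randomized decision.

**Lemma 7.2.** *Let (C) hold, or let $\Phi=\Phi_{[\gamma]}$. Let $s<T$, let $q$ be $\mathcal F_s$-measurable with values in $[0,1]$, let $U,V\in\mathcal D_s^\circ$, and let $\tau\in\mathcal T$ with $\tau\ge s$. For every $\varepsilon>0$ there are $\tau'\in\mathcal T$ with $\tau'\ge s$ and $Z\in\mathcal D_s^\circ$ such that $Z_s=qU_s+(1-q)V_s$ and*
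$$
\mathbb E\Big[\big(q\Lambda_s(s,U)+(1-q)\Lambda_s(\tau,V)-\Lambda_s(\tau',Z)\big)^+\Big]\le\varepsilon. \tag{7.2}
$$

*Proof.* Assume first (C), and let $\Gamma=\{K_T=K_s\}$. Up to a null set, $\Gamma$ is the event that $K$ is constant on some interval $[s,s+\delta]$. So $\Gamma\in\mathcal F_s$ by right-continuity of the filtration.

*The coin.* Write $dV_t=V_t\theta_t\cdot dW_t$. For $t\ge s$ put
$$
N_t=\int_s^t\nu_u\cdot(dW_u-\theta_u\,du),\qquad c_t=\frac{U_sV_t}{U_tV_s}.
$$
Under the measure $\mathrm P^V$ with density $V/V_s$, the process $N$ is a local martingale with bracket $K-K_s$. For $G\in\mathcal G$, the process $G-G_s$ is a bounded $\mathrm P^V$-martingale on $[s,T]$, and it is orthogonal to $N$.

Choose $\eta\in\,]0,1/2[$ with $\mathbb E[\Phi((1\pm2\eta)U)]<\infty$. For $j\in\mathbb N$, let $\vartheta_j=s$ on $\Gamma$. Off $\Gamma$, let $\vartheta_j$ be the first $t\ge s$ at which
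$$
q+jN_t\in\{0,1\},\qquad\text{or}\qquad |c_t-1|=\eta,\qquad\text{or}\qquad t=T .
$$
Put $B^j=q+jN_{\vartheta_j}\in[0,1]$. Off $\Gamma$, the process $N$ is not constant on any interval $[s,s+\delta]$. Therefore $\vartheta_j\to s$ a.s., and a.s. off $\Gamma$ we have $B^j\in\{0,1\}$ for all large $j$.

*The density.* Define
$$
Z^j=B^jc_{\vartheta_j}U+(1-B^j)V>0 .
$$
Then
$$
Z^j_{\vartheta_j}=\frac{V_{\vartheta_j}}{V_s}\big(B^jU_s+(1-B^j)V_s\big).
$$
Stopped at $\vartheta_j$, both $q+jN$ and $(q+jN)(G-G_s)$ are bounded $\mathrm P^V$-martingales. Hence
$$
Z^j_s=qU_s+(1-q)V_s,\qquad \mathbb E[Z^j(G_{\vartheta_j}-G_s)]=0 .
$$
Also $\mathbb E[Z^j(G_T-G_{\vartheta_j})]=0$ by (7.1). So $Z^j\in\mathcal D_s$. For $c$ near $1$, convexity gives
$$
\Phi(cZ^j)\le\Phi((1-2\eta)U)+\Phi((1+2\eta)U)+\Phi(cV). \tag{7.3}
$$
Thus $Z^j\in\mathcal D^\circ_s$.

*The stopping time on $\Gamma$.* By Lemma 7.1(i), $U/U_s=V/V_s=:D$ on $\Gamma$. There $Z^j=qU+(1-q)V=Z^j_sD$. Let $\tau_j=s$ where $Y_s\ge\mathbb E[DY_\tau|\mathcal F_s]$, and $\tau_j=\tau$ on the rest of $\Gamma$. By convexity of $\Phi$,
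$$
\Lambda_s(\tau_j,Z^j)\ge q\Lambda_s(s,U)+(1-q)\Lambda_s(\tau,V)\qquad\text{on }\Gamma .
$$

*The stopping time off $\Gamma$.* Let $\tau_j=\vartheta_j$ if $B^j=1$, and $\tau_j=\tau\vee\vartheta_j$ otherwise. Put $\xi=UY_s-\Phi(U)$ and $\xi'=VY_\tau-\Phi(V)$.

We have $c_{\vartheta_j}\to1$, the process $Y$ is continuous, and $U\in\operatorname{int}(\operatorname{dom}\Phi)$ a.s. Therefore
$$
\mathbf 1_{\Gamma^c}\big(Z^jY_{\tau_j}-\Phi(Z^j)-B^j\xi-(1-B^j)\xi'\big)\to0\qquad\text{a.s.}
$$
By (7.3) and Young's inequality the convergence is dominated, so it also holds in $L^1$.

It remains to show that $\mathbb E[B^j\xi|\mathcal F_s]\to q\xi_s$ in $L^1$, and likewise for $\xi'$. Since $\mathbb E[B^jV_{\vartheta_j}|\mathcal F_s]=qV_s$, we have
$$
V_s\big(\mathbb E[B^j|\mathcal F_s]-q\big)=\mathbb E[B^j(V_s-V_{\vartheta_j})|\mathcal F_s]\to0\qquad\text{in }L^1 .
$$
So $\mathbb E[B^j|\mathcal F_s]\to q$ in probability, and boundedly. The claim follows from
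$$
\mathbb E[B^j\xi|\mathcal F_s]=\xi_s\,\mathbb E[B^j|\mathcal F_s]+\mathbb E[B^j(\xi_{\vartheta_j}-\xi_s)|\mathcal F_s],
$$
because $\xi_{\vartheta_j}\to\xi_s$ in $L^1$. Thus $(\tau_j,Z^j)$ satisfies (7.2) for large $j$.

*The entropic case.* Let $\Phi=\Phi_{[\gamma]}$ and $D=V/V_s$. Then
$$
\Lambda_s(\tau,V)=V_s\,\lambda(\tau,D)-\Phi(V_s),\qquad\lambda(\tau,D):=\mathbb E[DY_\tau-\gamma^{-1}D\ln D\,|\,\mathcal F_s],
$$
and similarly for $(s,U)$. Let $(\tau',D')$ be whichever of $(s,U/U_s)$ and $(\tau,V/V_s)$ has the larger value of $\lambda$. This choice is $\mathcal F_s$-measurable.

Put $Z=(qU_s+(1-q)V_s)D'\in\mathcal D_s$. By convexity of $\Phi$, (7.2) holds with $\varepsilon=0$. Then (2.3) gives $\mathbb E[\Phi(Z)]<\infty$. Since $\Phi(cz)\le \text{const}\cdot(1+\Phi(z))$ for each $c>0$, we have $Z\in\mathcal D_s^\circ$. $\square$

Now fix a regular model, and let $r_k=\sum_{j\ge k}a_j$. By backward induction we construct stopping times $\tau_k\ge t_k$ and $Z^k\in\mathcal D^\circ_{t_k}$ with
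$$
r_kZ^k_{t_k}=\mathbb E\Big[\sum_{j\ge k}a_j\zeta_j\,\Big|\,\mathcal F_{t_k}\Big], \tag{7.4}
$$
$$
\mathbb E\big[r_k(Z^kY_{\tau_k}-\Phi(Z^k))\big]\ge\mathbb E\sum_{j\ge k}a_j\big(\zeta_jY_{t_j}-\Phi(\zeta_j)\big)-\frac{n-k}{n}\,\varepsilon. \tag{7.5}
$$

First note that (7.4) implies $Z^k\in\mathcal D^\circ_{t_{k-1}}$. Indeed, apply (6.1) to the plan with
$$
G^j=r_k^{-1}(G_{\cdot\wedge t_k}-G_{\cdot\wedge t_{k-1}})\ \text{ for }j\ge k,\qquad G^j=0\ \text{ for }j<k .
$$
Together with (7.4), this gives $\mathbb E[Z^k(G_{t_k}-G_{t_{k-1}})]=0$.

Start with $\tau_n=T$ and $Z^n=\zeta_n$. Given $(\tau_{k+1},Z^{k+1})$, apply Lemma 7.2 with
$$
s=t_k,\qquad q=a_k/r_k,\qquad U=\zeta_k,\qquad V=Z^{k+1},\qquad \tau=\tau_{k+1},
$$
and with $\varepsilon/n$ in place of $\varepsilon$. The variables $r_k,r_{k+1}\le1$ are $\mathcal F_{t_k}$-measurable, so the resulting pair $(\tau_k,Z^k)$ satisfies (7.4) and (7.5). Since $r_1=1$, the pair $(\tau_1,Z^1)$ is as required. $\square$

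### 7.3. Proof of Theorem 3.1

Identity (3.1) is part of Proposition 6.1. Under the further hypothesis, Proposition 6.2 gives $J\le\underline\pi(Y)$ for every regular model of mass $1$. This proves (3.2).

For $Z\in\mathcal D_0$ and $G\in\mathcal G$, Young's inequality gives
$$
\mathbb E[ZY_\tau-\Phi(Z)]\le\mathbb E[\Phi^*(Y_\tau-G_T)].
$$
So the value of every regular model is at most the right-hand side of (3.3). By Proposition 6.1, the same is true of $v_{\{0\}}(Y)$. The reverse inequality is immediate. $\square$

### 7.4. Proof of Theorem 3.3

Statement 3 implies statement 1 by Theorem 3.1, and statement 1 implies statement 2. Suppose now that (C) fails and that $\Phi$ is none of the $\Phi_{[\gamma]}$. We construct a bounded payoff process with $\pi(Y)>\underline\pi(Y)$. Adding a constant then makes it nonnegative.

On a small event, the holder will choose between a sure amount and an unhedgeable lottery, at a time when the market is complete. On a larger event she will receive a second lottery. Its purpose is to make coins tossed before the complete period useless.

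Write $\ell=\Phi^*$. Since $\partial\Phi(1)=\{0\}$ and $\Phi(1)=0$, we have $\ell(y)>y$ for $y\ne0$. By (2.1), $\ell(y)-y\to\infty$ as $|y|\to\infty$. For bounded $X$ put $f_X(x)=\mathbb E[\ell(x+X)]-x$, so that $R^\Phi(X)=\min f_X$.

*Step 1: there is a two-valued $X$ with $R^\Phi(X)=0<f_X(0)$.* Suppose not. Let $a<0<b$ be points of differentiability of $\ell$, and let $X$ take the values $a,b$ with probabilities $1-p,p$. Then $R^\Phi(X)$ depends continuously on $p$ and runs from $a$ to $b$. So it vanishes for some $p\in\,]0,1[$.

By our supposition, $0$ then minimizes $f_X$ and $f_X(0)=0$. That is,
$$
(1-p)\ell(a)+p\,\ell(b)=0,\qquad(1-p)(\ell'(a)-1)+p\,(\ell'(b)-1)=0 .
$$
Since $\ell(b)>0$ and $\ell'(b)>1$, it follows that
$$
\frac{\ell'(a)-1}{\ell(a)}=\frac{\ell'(b)-1}{\ell(b)}>0 .
$$
As $a$ and $b$ are arbitrary, $\ell'=1+\gamma\ell$ a.e. for a constant $\gamma>0$. Hence $\ell(y)=(e^{\gamma y}-1)/\gamma$ and $\Phi=\Phi_{[\gamma]}$, a contradiction.

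*Step 2: constants which depend only on $\Phi$.* Take $X$ from Step 1. The function $f_0(x)=\ell(x)-x$ vanishes only at $0$, where $f_X$ is positive. Both functions are nonnegative, continuous and coercive. So
$$
g:=\min_x\max\big(f_0(x),f_X(x)\big)>0 .
$$
By the minimax theorem, $\min(\lambda f_0+(1-\lambda)f_X)=g$ for some $\lambda\in[0,1]$. Let $y$ be a minimizer, and let $y+X$ take the values $y_0,y_1$ with probabilities $1-p,p$. The first-order condition yields $\bar z\in\partial\ell(y)$ and $z_i\in\partial\ell(y_i)$ with
$$
\lambda \bar z+(1-\lambda)\big((1-p)z_0+pz_1\big)=1. \tag{7.6}
$$
The minimal value gives
$$
\lambda\ell(y)+(1-\lambda)\big((1-p)\ell(y_0)+p\,\ell(y_1)\big)=y+g. \tag{7.7}
$$

For the second lottery, take points of differentiability $y_0'<0<y_1'$ and put $z_i'=\ell'(y_i')$. Then $z_0'<1<z_1'$. Choose $p'\in\,]0,1[$ with $(1-p')z_0'+p'z_1'=1$, and put $\beta=(1-p')\ell(y_0')+p'\ell(y_1')$.

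For $z\ge0$ define
$$
\begin{aligned}
h_0(z)&=zy-\Phi(z),\\
h_1(z)&=\inf_x\{(1-p)\ell(x+y_0)+p\,\ell(x+y_1)-xz\},\\
h_2(z)&=\inf_x\{(1-p')\ell(x+y_0')+p'\ell(x+y_1')-xz\}.
\end{aligned}
$$
These functions are concave, upper semicontinuous and bounded above, and $h_0(1)=h_1(1)=y$. The expression defining $h_2$ has value $\beta$ and derivative $1-z$ at $x=0$. So $h_2(1)=\beta$, and $h_2(z)<\beta$ for $z\ne1$.

Put $h=\max(h_0,h_1)$ and $\psi=\min(1,\beta-h_2)\ge0$. Near $z=1$ we have $h\le y+g/2$. Outside any neighbourhood of $1$, concavity keeps $\psi$ bounded away from $0$. Hence there is $M>0$ with
$$
h(z)-y\le g/2+M\psi(z)\qquad\text{for all }z\ge0. \tag{7.8}
$$
Fix $\varepsilon\in\,]0,1[$ with $M\varepsilon\le(1-\varepsilon)/2$.

*Step 3: the events.* Let $\eta\in\,]0,1/2[$. Since (C) fails, there is $s$ such that $\vartheta=\inf\{t>s:K_t>K_s\}\wedge T$ satisfies $\mathrm P(s<\vartheta<T)>0$.

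The martingale $\mathrm P(s<\vartheta<T|\mathcal F_t)$ is continuous, and on $\{s<\vartheta<T\}$ it equals $1$ at time $\vartheta$. So for some rational $r>s$ it exceeds $1-\eta$ at time $r$ on a non-null subset of $\{r<\vartheta\}$. By monotone convergence we can then choose $r<u<T'<T$ such that
$$
E=\{\mathrm P(u<\vartheta<T'|\mathcal F_r)>1-\eta\}\in\mathcal F_r
$$
has positive probability. On $\{u<\vartheta<T'\}$ we have $K_s=K_u<K_{T'}$.

The increment $W^1_r-W^1_s$ has a continuous conditional law given $\mathcal F_s$. Intersecting $E$ with the event that this increment lies below a suitable $\mathcal F_s$-measurable threshold, we obtain $A\in\mathcal F_r$ with
$$
A\subset E,\qquad \mathrm P(A|\mathcal F_s)=\varepsilon\,\mathrm P(E|\mathcal F_s).
$$

*Step 4: the payoff.* Let $\tilde p=p$ on $A$ and $\tilde p=p'$ elsewhere. Let $B$ be the value of $\tilde p+j\int_u^{\cdot}\nu\cdot dW$ at its first hitting time of $\{0,1\}$, or at $T'$ if that is earlier. Then $B\in[0,1]$, and
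$$
\mathbb E[B|\mathcal F_u]=\tilde p,\qquad\mathbb E[B(G_T-G_u)|\mathcal F_u]=0\quad\text{for }G\in\mathcal G. \tag{7.9}
$$
On $\{K_u<K_{T'}\}$ we have $B\in\{0,1\}$ for all large $j$. We may therefore fix $j$ with $\mathbb E[\mathbf 1_EB(1-B)]\le\eta\,\mathrm P(E)$. Put
$$
\xi=\big((1-B)y_0+By_1\big)\mathbf 1_A+\big((1-B)y_0'+By_1'\big)\mathbf 1_{E\setminus A}.
$$
Let $C$ bound the absolute values of $y,y_0,y_1,y_0',y_1'$, and let $t_1=(r+u)/2$. Let $Y$ interpolate linearly between
$$
Y_0=Y_r=Y_u=Y_{T'}=-C,\qquad Y_{t_1}=y\mathbf 1_A-C\mathbf 1_{A^c},\qquad Y_T=\xi .
$$
This is a bounded payoff process.

*Step 5: an upper bound for $\underline\pi(Y)$.* Let $\tau\in\mathcal T$ and $Z\in\mathcal M$. We have $Y_\tau\le y$ on $A\cap\{\tau\le u\}\in\mathcal F_u$, and $Y_\tau\le\xi$ elsewhere. On $A$, for every $x$,
$$
Z\xi-\Phi(Z)\le\ell(x+\xi)-xZ\le(1-B)\ell(x+y_0)+B\ell(x+y_1)-xZ .
$$
Condition on $\mathcal F_u$ and take the infimum over rational $x$. This gives $\mathbb E[Z\xi-\Phi(Z)|\mathcal F_u]\le h_1(Z_u)$ on $A$. In the same way, this conditional expectation is at most $h_2(Z_u)$ on $E\setminus A$. Off $E$ it is at most $0$. By Jensen's inequality, $\mathbb E[Zy-\Phi(Z)|\mathcal F_u]\le h_0(Z_u)$.

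With $b=y\,\mathrm P(A)+\beta\,\mathrm P(E\setminus A)$, we obtain
$$
\mathbb E[ZY_\tau-\Phi(Z)]-b\le\mathbb E\big[\mathbf 1_A(h(Z_u)-y)-\mathbf 1_{E\setminus A}\psi(Z_u)\big].
$$
Let $F=\{K_u=K_s\}$. We have $Z_u=Z_s$ on $F$ by Lemma 7.1(ii), and $\mathrm P(F|\mathcal F_r)\ge1-\eta$ on $E$. Put $C_1=\sup h-y$. By (7.8), the right-hand side above is at most
$$
\Big(\frac g2+C_1\eta\Big)\mathrm P(A)+\mathbb E\Big[\psi(Z_s)\,\mathrm P(E|\mathcal F_s)\big(M\varepsilon-(1-\eta)(1-\varepsilon)\big)\Big].
$$
The last term is nonpositive by the choice of $\varepsilon$. Therefore
$$
\underline\pi(Y)\le b+(g/2+C_1\eta)\,\varepsilon\,\mathrm P(E). \tag{7.10}
$$

*Step 6: a lower bound for $\pi(Y)$.* Use the dates $t_1$ and $T$, and put $a_1=\lambda\mathbf 1_A$, $a_2=1-a_1$, $\zeta_1=\bar z$ and
$$
\zeta_2=\big((1-B)z_0+Bz_1\big)\mathbf 1_A+\big((1-B)z_0'+Bz_1'\big)\mathbf 1_{E\setminus A}+\mathbf 1_{E^c}.
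$$
By (7.6) and (7.9), the variable $\mathbb E[\zeta_2|\mathcal F_u]$ is $\mathcal F_r$-measurable, and $a_1\zeta_1+a_2\mathbb E[\zeta_2|\mathcal F_u]=1$. All gains processes are $\mathrm P$-martingales. So (7.9) gives, for every hedging plan,
$$
\mathbb E[a_1\zeta_1G_T^1+a_2\zeta_2G^2_T]=\mathbb E[G^2_{t_1}]=0 .
$$
We thus have a randomized model of mass $1$.

Since $z_iy_i-\Phi(z_i)=\ell(y_i)$ and $\Phi$ is convex, on $A$ we have
$$
\zeta_2\xi-\Phi(\zeta_2)\ge(1-B)\ell(y_0)+B\ell(y_1)-B(1-B)(z_1-z_0)(y_1-y_0).
$$
The same holds on $E\setminus A$ with the primed constants. Off $E$ the left-hand side is $0$. Also $\bar zy-\Phi(\bar z)=\ell(y)$. By (7.7) and Proposition 6.1,
$$
\pi(Y)\ge J\ge b+g\,\varepsilon\,\mathrm P(E)-C_2\eta\,\mathrm P(E),
$$
where $C_2$ depends only on the constants of Step 2.

Comparing with (7.10), we find
$$
\pi(Y)-\underline\pi(Y)\ge\mathrm P(E)\,\big(\varepsilon g/2-(\varepsilon C_1+C_2)\eta\big).
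$$
This is positive if $\eta$ was chosen small enough. $\square$

### 7.5. Proof of Theorem 3.4

Sharpness was shown in Section 5. By Proposition 6.1, it remains to prove $J\le(2-\alpha)\underline\pi(Y)$ for a regular model of mass $1$.

Put $\mu_k=a_k\mathbb E[\zeta_k|\mathcal F_{t_k}]$. Then $0<\mu_k\le a_k/\alpha$ and $J=\mathbb E\sum_k\mu_kY_{t_k}$. For $t\in[t_{k-1},t_k]$ let
$$
M^k_t=\mathbb E\Big[\sum_{j\ge k}\mu_j\,\Big|\,\mathcal F_t\Big]>0 .
$$
Apply (6.1) to the plan with $G^j=G_{\cdot\wedge t_k}-G_{\cdot\wedge t_{k-1}}$ for $j\ge k$ and $G^j=0$ otherwise. This gives $\mathbb E[M^k_{t_k}(G_{t_k}-G_{t_{k-1}})]=0$ for all $G\in\mathcal G$. So $M^k$ is orthogonal to $S$ on $[t_{k-1},t_k]$.

Define $L_0=1$ and
$$
L_t=L_{t_{k-1}}\,M^k_t/M^k_{t_{k-1}}\qquad\text{for }t\in[t_{k-1},t_k].
$$
Then $L$ is a positive continuous local martingale orthogonal to $S$. Put $b_k=\mu_k/L_{t_k}$. The ratio $s_k=M^k/L$ is constant in time on $[t_{k-1},t_k]$, and
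$$
s_1=1,\qquad s_{k+1}=s_k-b_k,\qquad s_n=b_n .
$$
Hence $\sum_kb_k=1$.

Let $(Z_t)$ be the process $\alpha+(1-\alpha)L$, stopped when it first reaches $1/\alpha$. It is a bounded martingale orthogonal to $S$. So $Z_T\in\mathcal M$ and $\Phi_\alpha(Z_T)=0$. Put $c_k=\mu_k/Z_{t_k}$. We claim that
$$
c_k\le(1-\alpha)b_k+\alpha\mu_k .
$$
If $Z$ has been stopped by time $t_k$, then $c_k=\alpha\mu_k$. Otherwise the claim follows by taking $l=L_{t_k}$ in the identity
$$
\big(\alpha+(1-\alpha)l\big)\big(1-\alpha+\alpha l\big)-l=\alpha(1-\alpha)(l-1)^2\ge0 .
$$
Summing over $k$ gives $\sum_kc_k\le2-\alpha$.

For $v\in[0,2-\alpha]$, let $\tau_v$ be the first $t_k$ with $c_1+\dots+c_k>v$, or $T$ if there is none. This is a stopping time. Since $Y\ge0$,
$$
J=\mathbb E\Big[Z_T\sum_kc_kY_{t_k}\Big]\le\int_0^{2-\alpha}\mathbb E[Z_TY_{\tau_v}]\,dv\le(2-\alpha)\,\underline\pi(Y).\qquad\square
$$

## Appendix A

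The following form of convex duality is standard. We include a proof for completeness.

**Lemma A.1.** *On an arbitrary probability space, let $X\in H^{\Phi^*}$, let $\mathcal V$ be a linear subspace of $L^\infty$, and let $I=\mathbb R$ or $I=\{0\}$. Suppose that*
$$
v_0=\inf_{x\in I,\ V\in\mathcal V}\mathbb E[\Phi^*(x+X-V)-x]>-\infty .
$$
*Then $v_0$ is the maximum of $\mathbb E[\zeta X-\Phi(\zeta)]$ over all $\zeta\in L^1_+$ which annihilate $\mathcal V$ and, if $I=\mathbb R$, satisfy $\mathbb E[\zeta]=1$. A maximizer has $\mathbb E[\Phi(\zeta)]<\infty$.*

*Proof.* By Young's inequality, no such $\zeta$ gives more than $v_0$.

For $\xi\in L^\infty$, let $v(\xi)$ be the same infimum with $X+\xi$ in place of $X$. The function $v$ is convex, nondecreasing, bounded above on the unit ball and finite at $0$. It therefore has a subgradient $\mu\in(L^\infty)^*$ at $0$.

Monotonicity gives $\mu\ge0$. Invariance of $v$ under $\mathcal V$ shows that $\mu$ vanishes on $\mathcal V$. If $I=\mathbb R$, then $v(c)=v_0+c$ for constants $c$, so $\mu(1)=1$.

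If $A_j\downarrow\emptyset$, dominated convergence gives $\limsup_jv(\mathbf 1_{A_j})\le v_0$. Hence $\mu(\mathbf 1_{A_j})\to0$, and $\mu$ has a density $\zeta\in L^1_+$.

For all $\xi\in L^\infty$ we now have
$$
\mathbb E[\Phi^*(X+\xi)-\zeta\xi]\ge v(\xi)-\mu(\xi)\ge v_0 .
$$
Enumerate the rationals, starting with $0$, and let $\xi$ minimize the integrand pointwise among the first $j$ of them. As $j\to\infty$, the integrand decreases to $\zeta X-\Phi(\zeta)$. Monotone convergence gives $\mathbb E[\zeta X-\Phi(\zeta)]\ge v_0$. The last assertion follows from (2.3). $\square$
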